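# No formula in classical or Painlevé functions for the high temperature crossover of 2D Coulomb gases with polynomial potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** At inverse temperature $\beta=2c/N$, the large-$N$ density of a planar Coulomb gas is described by a mean field equation of generalised Liouville type. Its analogue on the line is solved by special functions. Akemann and Byun found no such solution in the plane, even for the Gaussian potential. We prove that none exists, in the following sense. Let $c\neq0$, and let the potential be a Freud potential or any non-harmonic polynomial, radial or not. Then no probability density solving the equation can be built in finitely many steps from arbitrary holomorphic and antiholomorphic functions by algebraic operations, integration, solution of linear differential systems, and substitution into abelian functions or Painlevé transcendents. For radial densities we also exclude all first order algebraic differential equations and all systems with the Painlevé property. General functional inversion is not among the admitted operations.

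## 1 Introduction and Main Results

A gas of $N$ logarithmically interacting particles has a regime in which energy and entropy are of the same size. It is reached at $\beta=2c/N$, and the limiting density then interpolates between that of independent particles at $c=0$ and the equilibrium measure of random matrix theory as $c\to\infty$. How explicitly this density is known depends on the dimension.

On the real line it is known in closed form. The Gaussian potential leads to parabolic cylinder functions [2], and the other classical weights lead to hypergeometric functions, see [8]. Akemann and Byun [1] derived an equation for the resolvent in a general potential $V$, and solved it by Kummer functions for a Gaussian potential with a logarithmic singularity. For any polynomial $V$ their equation is of Riccati type, so it reduces to a linear differential equation with polynomial coefficients.

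In the plane the Gibbs measure is proportional to
$$
\prod_{j>k}|\zeta_j-\zeta_k|^{2c/N}\prod_{j=1}^N e^{-Q(\zeta_j)}\,dA(\zeta_j),
$$
where $dA$ is Lebesgue measure divided by $\pi$. The corresponding mean field equation [1, eq. (12)] is
$$
\Delta\log\rho=c\,\rho-\Delta Q,\qquad \Delta=\partial\bar\partial. \tag{1}
$$
For convergence of the gas and for qualitative properties of $\rho$ we refer to [3, 6, 11, 15]. When $\Delta Q=0$, equation (1) is Liouville's equation, whose solutions are written in terms of one arbitrary holomorphic function. For confining potentials no explicit solution was found in [1], and the Gaussian and quartic cases were treated numerically. We show that this gap between one and two dimensions cannot be closed by any of the usual special functions.

The closest earlier results we know concern the vortex equation, which is (1) with constant $\Delta Q$. It fails the Painlevé test [13, 19]. This is a statement about the general solution, and it leaves room for individual explicit solutions, as the spherical example below shows. The crossover density is an individual solution. Results that cover every solution are known for the Painlevé equations [16, 22] and for some other ordinary differential equations, see [7, 10] for methods. We need a result of this kind for a partial differential equation, with arbitrary functions of $z$ and of $\bar z$ allowed in the formula.

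Our proof has three ingredients. The first is a residue obstruction in the conservation law for the stress tensor. It is a form of the failure of the Painlevé test, and we use it through Puiseux series, in the spirit of [10, 18]. The second shows that linear systems and abelian functions produce no movable singularities along the characteristics of (1), where the obstruction is absent. The third is an a priori bound for finitely valued complex solutions, proved by the rescaling method of Zalcman and Brody [5, 25].

To state the results, we write $w$ for $\bar z$ and treat $z,w$ as independent variables. Let $\mathcal M$ be the field of meromorphic germs at a point of $\mathbb C^2$. Let $K_0\subset\mathcal M$ be generated by **all** germs depending only on $z$ and **all** germs depending only on $w$.

**Definition.** A germ is *explicit* if it lies in the last field of a finite chain $K_0\subset K_1\subset\dots\subset K_n\subset\mathcal M$, where $K_{j+1}$ arises from $K_j$ by adjoining one of the following.

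- **(O1)** An element algebraic over $K_j$.
- **(O2)** The entries of an invertible matrix $\mathsf Y$ such that $(\partial_z\mathsf Y)\mathsf Y^{-1}$ and $(\partial_w\mathsf Y)\mathsf Y^{-1}$ have entries in $K_j$.
- **(O3)** The coordinates of $\pi(g_1,\dots,g_m)$, where $\pi:\mathbb C^m\to\mathcal A$ is the universal covering of an abelian variety and the $g_i\in K_j$ are holomorphic.
- **(O4)** The functions $Y(g)$ and $Y'(g)$, where $g\in K_j$ is holomorphic and $Y$ solves one of the six Painlevé equations, with any parameters.

A real analytic function is explicit near $z_0$ if its germ at $(z_0,\bar z_0)$ is explicit.

Each $K_j$ is closed under differentiation. Operations (O1)–(O3) are those defining Umemura's classical functions [22]. They give exponentials, logarithms and primitives, and they allow any explicit function to be substituted into a Bessel, parabolic cylinder, hypergeometric, Heun, elliptic or theta function. With (O4) one also obtains the Tracy–Widom distributions for $\beta=1,2,4$.

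Our first result is local and needs no boundary condition.

**Theorem 1.** *Let $c\ne0$ and $\Delta Q\not\equiv0$, and let $\rho\not\equiv0$ be an explicit germ solving (1).*

1. *If $\Delta Q$ is a rational function of $z,\bar z$, then $\rho$ is an algebraic function of $z,\bar z$.*
2. *If $\Delta Q=q_1(z)q_2(\bar z)$ with meromorphic germs $q_1,q_2$, then $\rho=\Delta Q/c$.*

Part 2 covers the Gaussian, elliptic Ginibre and Freud potentials. For these, the only explicit solution is the circular law or its generalisation, continued beyond the droplet. It cannot be normalised.

**Theorem 2.** *Let $c\neq0$. Suppose that $Q$ is either*

- *a polynomial in $\operatorname{Re}z,\operatorname{Im}z$ with $\Delta Q\not\equiv0$, possibly with finitely many point charges $a_j\log|z-z_j|$ added, or*
- *a Freud potential $\frac12|z|^{2\alpha}$ with real $\alpha\ge1$.*

*Let $\rho>0$ be an integrable $C^2$ solution of (1) on the complement of a finite set in $\mathbb C$. Then $\rho$ is not explicit near any point.*

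▷ **Radially symmetric potentials.** If $Q$ and $\rho$ depend only on $s=|z|^2$, then $u=c\rho$ and $q=\Delta Q$ satisfy
$$
(s\,u'/u)'=u-q. \tag{2}
$$
Here we can admit more differential equations. Consider a system $Y'=R(s,Y)$ of any size, rational in $Y$, with coefficients meromorphic at $s_0$. We say that it has the *Painlevé property* if, for every disc in some punctured neighbourhood of $s_0$, all local solutions continue meromorphically to that disc.

**Theorem 3.** *Let $q\not\equiv0$ be meromorphic at $s_0\neq0$, and put $k_0=\mathbb C(s,q,q',\dots)$. Let $k_0\subset\dots\subset k_n$ be differential fields of meromorphic germs at $s_0$. Suppose that each $k_{j+1}$ either has transcendence degree at most one over $k_j$, or is generated over $k_j$ by a solution of a system with coefficients in $k_j$ that has the Painlevé property. Then every solution $u\in k_n$ of (2) is algebraic over $k_0$.*

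For a radial potential in Theorem 2 we have $k_0\subset K_0$. Hence no radial density in that theorem lies in such a chain. In particular, it satisfies no first order algebraic differential equation, so the order of [1, eq. (26)] cannot be lowered.

▷ **Examples.** The following examples mark the limits of these results.

- For $c=0$, the density $e^{-Q}$ solves (1). For $\Delta Q=0$ and $c=1$, so does $2F'(z)G'(w)/(F(z)-G(w))^2$, with arbitrary $F,G$. Thus both non-vanishing assumptions in Theorem 1 are needed.
- The spherical potential $Q=(2+c)\log(1+|z|^2)$ has the normalised solution $\rho=(1+|z|^2)^{-2}$. Thus algebraic solutions do occur, and Theorem 2 does not extend to all rational $\Delta Q$.
- For $c=\Delta Q=1$, the solutions $\rho=e^\psi$ depending only on $x=z+w$ are given by $x=\int d\psi/\sqrt{2(e^\psi-\psi)+C}$. Thus Theorem 1 would be false if general functional inversion were admitted. We make no claim about implicit or parametric representations, or about infinite series.

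There are two consequences outside random matrix theory. With $c=\Delta Q=1$ and $\rho=|\phi|^2$, equation (1) is Taubes' equation for critically coupled vortices in the flat plane [21]. By Theorem 1 its only explicit solution is the vacuum $|\phi|^2=1$. With Gaussian $Q$ and $-2<c<0$, equation (1) describes the self-similar profiles of the parabolic-elliptic Keller–Segel model [4]. By Theorem 2 none of these is explicit.

Section 2 contains the residue obstruction and the a priori bound. Section 3 treats the field $K_0$ and the classical operations. Section 4 treats equations of Painlevé type and completes the proofs.

## 2 Local Analysis of the Mean Field Equation

Throughout we set $u=c\rho$, $q=\Delta Q$ and $a=\partial_wu/u$. Equation (1) reads
$$
\partial_z a=u-q. \tag{3}
$$
In particular, a differential field that contains $q$ and $a$ also contains $u$. Since $\partial_wu=au$, equation (3) gives
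$$
\partial_zT=q\,a-\partial_wq,\qquad T:=\partial_wa-\tfrac12a^2. \tag{4}
$$
For $q=0$ this is the conservation of the stress tensor of Liouville theory. A bar over a field denotes its algebraic closure, to which derivations extend uniquely.

### 2.1 The residue obstruction

Let $\kappa\supset\mathbb C$ be an algebraically closed field and let $\mathcal P=\bigcup_m\kappa((t^{1/m}))$ be the field of Puiseux series. Write $v(f)$ for the lowest exponent of $f\in\mathcal P$, with $v(0)=\infty$.

Suppose that a field $F$ is embedded in $\mathcal P$. We call a derivation $\partial$ of $F$ *admissible* if it is the restriction of a derivation of $\mathcal P$ that acts termwise and satisfies $v(\partial b)\ge0$ for $b\in\kappa$. Put $e=1-v(\partial t)$. The formula
$$
\partial(bt^\gamma)=\gamma\,b\,t^{\gamma-1}\partial t+(\partial b)\,t^\gamma
$$
leaves two possibilities.

- If $e\le0$, then $v(\partial f)\ge v(f)$ for all $f$. We call $\partial$ *tangent*.
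- If $e>0$, then $v(\partial f)=v(f)-e$ when $v(f)\ne0$, and $v(\partial f)>-e$ when $v(f)=0$. We call $\partial$ *transversal*. In this case **no derivative has valuation $-e$**.

Admissible derivations arise for us in two ways.

**(S1)** Let $F=\overline{\kappa(t)}\subset\mathcal P$. A derivation of $F$ with $v(\partial b)\ge0$ for all $b\in\kappa$ is admissible. Indeed, it agrees with the termwise derivation on $\kappa(t)$, and hence on $F$.

**(S2)** Let $\mathcal O\supset\mathbb C$ be a discrete valuation ring with $\partial\mathcal O\subset\mathcal O$, and let $F$ be the algebraic closure of its fraction field. The completion of $\mathcal O$ is a power series ring, to which $\partial$ extends continuously. Every extension of the valuation to $F$ therefore comes from an embedding in some $\mathcal P$ for which $\partial$ is admissible. The derivation is tangent if it preserves the maximal ideal of $\mathcal O$. Otherwise it is transversal with $e=1$.

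**Lemma 1.** *Let $F\subset\mathcal P$ carry commuting derivations $\partial_z,\partial_w$, and let $u\neq0$ and $q$ in $F$ satisfy (3).*

(a) *If $\partial_w$ is tangent, then $v(a)\ge0$.*

(b) *If both derivations are transversal with the same $e$, and $v(q)=0$, then $v(a)\ge0$ and $v(u)=0$.*

*Proof.* Part (a) is immediate. For (b), note that $v(u)\ne0$ implies $v(a)=-e$. It is therefore enough to exclude $v(a)<0$.

If $v(a)<0$, then (3) gives $v(u-q)=v(a)-e<0$. So $v(u)<0$, and hence $v(a)=-e$. As $v(\partial_wq)>-e$, the right-hand side of (4) has valuation exactly $-e$. The left-hand side is a derivative, which is a contradiction. □

### 2.2 An a priori bound

Let $\mathbb B\subset\mathbb C^2$ be a bidisc. An *algebroid solution* on $\mathbb B$ is a polynomial $U^n+\phi_1U^{n-1}+\dots+\phi_n$ with meromorphic coefficients on $\mathbb B$, whose discriminant and constant term are not identically zero, and all of whose local roots solve (3). The *characteristics* are the lines $z=\mathrm{const}$ and $w=\mathrm{const}$.

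**Lemma 2.** *Let $q$ be holomorphic and without zeros on $\mathbb B$, and consider an algebroid solution of degree $n$.*

(a) *Its coefficients can have poles only along characteristics.*

(b) *If they have no poles, then $|\phi_i(p)|\le C$ for $p\in\mathbb B$, where $C$ depends only on $n,q,\mathbb B$ and $p$.*

*Proof.* (a) Near a generic point, an irreducible curve that is not a characteristic has an equation $t=0$ with $\partial_zt\neq0$ and $\partial_wt\ne0$. Apply (S2) to the ring of germs having no pole along the curve. By Lemma 1(b) all roots have valuation zero, so the coefficients have no pole there.

(b) Suppose the claim fails for a sequence of solutions. Let $m_k$ be the largest modulus of a root of the $k$-th solution. It is a continuous function on $\mathbb B$, and we may assume $m_k(p)\to\infty$. Fix a closed ball around $p$ inside $\mathbb B$, and let $d$ be the distance to its boundary. Let $p_k$ maximise $d^2m_k$ on this ball, and put $\lambda_k=m_k(p_k)$. Then $d(p_k)^2\lambda_k\to\infty$ and $\lambda_k\to\infty$.

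Replace each root $u$ by $U(\zeta)=\lambda_k^{-1}u(p_k+\lambda_k^{-1/2}\zeta)$. On the ball $|\zeta|\le\frac12d(p_k)\lambda_k^{1/2}$ the new roots satisfy
$$
|U|\le4,\qquad \partial_{\zeta_1}\partial_{\zeta_2}\log U=U-q/\lambda_k. \tag{5}
$$
One of them has modulus one at $\zeta=0$. By Montel's theorem, along a subsequence the new coefficients converge locally uniformly to bounded entire functions, that is, to constants. The limiting polynomial has a root $\omega$ with $|\omega|=1$, of multiplicity $\ell\geq1$.

For large $k$ and $|\zeta|\le1$, exactly $\ell$ roots lie near $\omega$. Their product $\Pi_k$ and their sum $\Sigma_k$ are holomorphic, and converge uniformly to $\omega^\ell$ and $\ell\omega$. Summing (5) over these roots gives
$$
\partial_{\zeta_1}\partial_{\zeta_2}\log\Pi_k=\Sigma_k-\ell q/\lambda_k .
$$
In the limit we obtain $0=\ell\omega$, a contradiction. □

## 3 Classical Functions

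We work inside $\overline{\mathcal M}$. Let $\mathcal Z$ and $\mathcal W$ be the algebraic closures of the fields of germs in $z$ alone and in $w$ alone. They are the kernels of $\partial_w$ and of $\partial_z$ in $\overline{\mathcal M}$, respectively, and $\overline{K_0}=\overline{\mathcal Z\mathcal W}$.

### 3.1 Holomorphic and antiholomorphic functions

**Lemma 3.** *The ring $\mathcal Z\otimes_{\mathbb C}\mathcal W$ has no nonzero proper ideal stable under $\partial_z$. The same holds for $\partial_w$.*

*Proof.* In a nonzero $\partial_z$-stable ideal, choose $\sum f_i\otimes g_i\neq0$ with as few terms as possible, normalised by $f_1=1$. The $g_i$ are linearly independent. The $\partial_z$-derivative of this element has fewer terms, so it vanishes. Hence all $f_i$ are constants, and the element is a unit $1\otimes g$. The proof for $\partial_w$ is the same. □

In particular, the map $\mathcal Z\otimes\mathcal W\to\overline{\mathcal M}$ is injective. Thus $\mathcal Z$ and $\mathcal W$ are linearly disjoint over $\mathbb C$.

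**Proposition 1.** *Let $q\ne0$, and let $u\in\overline{K_0}$ be a nonzero solution of (3). If $q$ is rational, then $u$ is algebraic over $\mathbb C(z,w)$. If $q=q_1(z)q_2(w)$, then $u=q$.*

*Proof.* Put $\mathcal Z_0=\overline{\mathbb C(z)}$ in the first case and $\mathcal Z_0=\mathbb C$ in the second. We claim that
$$
a\in\overline{\mathcal Z_0\mathcal W}. \tag{6}
$$
Suppose not. A transcendence basis $\mathcal X$ of $\mathcal Z$ over $\mathcal Z_0$ is also one of $\overline{K_0}$ over $\mathcal Z_0\mathcal W$. So there is $x\in\mathcal X$ such that $a\notin\kappa$, where
$$
\mathcal Z'=\overline{\mathcal Z_0(\mathcal X\setminus\{x\})},\qquad \kappa=\overline{\mathcal Z'\mathcal W}.
$$
Here $\mathcal Z=\overline{\mathcal Z'(x)}$ and $\overline{K_0}=\overline{\kappa(x)}$. As a nonconstant algebraic function of $x$ over $\kappa$, the element $a$ has a pole above some $x_0\in\kappa\cup\{\infty\}$. Expand in $t=x-x_0$, or in $t=1/x$, on a branch with $v(a)<0$. Since $\partial_w\kappa\subset\kappa$, the derivation $\partial_w$ is admissible by (S1).

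If $x_0\in\mathcal Z'\cup\{\infty\}$, then $\partial_wt=0$, which contradicts Lemma 1(a).

Otherwise $x_0$ is transcendental over $\mathcal Z'$. Every nonzero algebraic function of $x$ over $\mathcal Z'$ is then finite, nonzero and unramified at $x_0$. So the nonzero elements of $\mathcal Z$ are units of $\kappa[[t]]$. In both cases of the proposition we therefore have $v(q)=0$.

Moreover, $\partial_z\mathcal Z'\subset\mathcal Z\subset\kappa[[t]]$ and $\partial_z\mathcal W=0$. The Leibniz rule and implicit differentiation give $\partial_z\kappa\subset\kappa[[t]]$. Thus both derivations are admissible, and $\partial_zt,\partial_wt\in\kappa[[t]]$.

Let $I$ be the ideal of those elements of $\mathcal Z\otimes\mathcal W\subset\kappa[[t]]$ that vanish at $t=0$. It is proper. It is also nonzero: $x_0$ is a root of a nonzero polynomial $P$ with coefficients in $\mathcal Z'\otimes\mathcal W$, and then $0\neq P(x)\in I$. By Lemma 3 neither derivation preserves $I$. Hence both are transversal with $e=1$, which contradicts Lemma 1(b). This proves (6).

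In the second case, (6) gives $\partial_za=0$, so $u=q$. In the first case it gives $u\in\overline{\mathcal W(z)}$, and by symmetry $u\in\overline{\mathcal Z(w)}$. The fields $\mathcal W(z)$ and $\mathcal Z(w)$ are algebraically independent over $\mathbb C(z,w)$. Hence $u$ is algebraic over $\mathbb C(z,w)$. □

### 3.2 Linear systems and abelian functions

We use two standard facts in characteristic zero.

**(F1)** A derivation of a Noetherian domain containing $\mathbb Q$ preserves its integral closure [20].

**(F2)** An ordinary differential field with algebraically closed constants has a differentially closed extension $\Omega$ with the same constants [14]. A finite system of algebraic differential equations and inequations over a differential subfield of $\Omega$ has a solution in $\Omega$ if it has one in some differential extension of that subfield.

**Proposition 2.** *Let $K\subset\overline{\mathcal M}$ be an algebraically closed differential field containing $K_0$, and let $0\neq q\in K$. Let $L$ arise from $K$ by (O2) or (O3). Then every nonzero solution $u\in\overline L$ of (3) lies in $K$.*

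*Proof.* We have $L=K(y)$, where $y$ is a point of an algebraic group $G$, either $GL_m$ or an abelian variety, and both logarithmic derivatives of $y$ are defined over $K$. Let $X$ be the Zariski closure of $y$ in $G$ over $K$. Its function field is $L$.

*Step 1: no proper subvariety of $X$ has an ideal stable under $\partial_w$, or under $\partial_z$.* Suppose that the irreducible subvariety $\Gamma\neq\emptyset$ has a $\partial_w$-stable ideal. Its generic point then has the same $\partial_w$-logarithmic derivative as $y$. Apply (F2) to $(L,\partial_w)$, whose field of constants is $\mathcal Z$. We obtain a point $y^*\in\Gamma(\Omega)$ with that same logarithmic derivative.

The point $y^{-1}y^*$ is then constant, so it lies in $G(\mathcal Z)\subset G(K)$. Hence $K(y^*)=K(y)$, which forces $\dim\Gamma=\dim X$ and $\Gamma=X$. The argument for $\partial_z$ is the same.

*Step 2: compactification.* In the abelian case put $X^c=X$. In the linear case let $X^c$ be the projective closure of $X$ in the coordinates $(x_0:x_1:\dots)=(1:\mathsf Y:\det\mathsf Y^{-1})$.

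Both derivations preserve the local rings of $X^c$. In the abelian case this holds because invariant vector fields are regular. In the linear case it holds because the derivations act linearly on the $x_i$. By (F1), they also preserve the local rings of the normalisation $\widetilde X$ of $X^c$.

*Step 3: $a$ has no poles.* Take a prime divisor of $\widetilde X$ and any extension $v$ of its valuation to $\overline L$, as in (S2). If the divisor lies over $X$, both derivations are transversal by Step 1. Since $v(q)=0$, Lemma 1(b) gives $v(a)\ge0$.

If it lies at infinity, put $f=x_0/x_i$ in a chart $x_i\neq0$ that meets it. Then $v(f)>0$, while $\partial_wf/f=-\partial_wx_i/x_i$ is regular in the chart. So $\partial_w$ is tangent, and Lemma 1(a) gives $v(a)\ge0$.

The coefficients of the minimal polynomial of $a$ over $L$ therefore have no poles on the normal projective variety $\widetilde X$. They lie in $K$. Hence $a\in K$, and so $u\in K$. □

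## 4 Equations of Painlevé Type

### 4.1 The six Painlevé equations

Write a Painlevé equation as $Y''=R(\tau,Y,Y')$. Certain degenerate cases of the third and fifth equations are solved by elementary functions [12], and we set them aside. For all the others we use the following known results.

**(F3)** Every local solution continues meromorphically to any disc that contains its initial point and avoids $0$ and $1$ [12].

**(F4)** Let $k\supset\mathbb C(\tau)$ be any ordinary differential field with $\tau'=1$. If a solution $y$ has $\operatorname{trdeg}_k k(y,y')=1$, then $y$ and $y'$ are algebraically dependent over $\mathbb C(\tau)$. A solution with such a dependence is algebraic, or is algebraic over a solution of a Riccati equation with coefficients in $\overline{\mathbb C(\tau)}$.

Fact (F4) is the irreducibility theorem of [16, 17, 22, 23, 24]. See also [9], where it is phrased as strong minimality of the generic type.

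**Proposition 3.** *Let $K$ and $q$ be as in Proposition 2. Let $L=K(y,y_1)$ arise by (O4), with $y=Y(g)$ and $y_1=Y'(g)$. Suppose that the equation is non-degenerate and that $Y,Y'$ are algebraically independent over $\mathbb C(\tau)$. Then every nonzero solution $u\in\overline L$ of (3) lies in $K$.*

*Proof.* If $\partial_zg=0$ or $\partial_wg=0$, then $y,y_1\in K_0$ and there is nothing to prove. Otherwise let $\partial$ be either derivation. For the derivation $(\partial g)^{-1}\partial$, the element $y$ solves the Painlevé equation with $\tau=g$. By (F4), either $L=K$ or $y,y_1$ are algebraically independent over $K$. We assume the latter.

Let $\Phi=U^n+\phi_1U^{n-1}+\dots+\phi_n$ be the minimal polynomial of $u$ over $L$. We shall replace $Y$ by other solutions of the same equation and apply Lemma 2.

*Step 1: the possible poles.* Choose $0\ne S\in K[y,y_1]$, divisible by the denominator of $R$, such that the $\phi_i$ lie in $K[y,y_1,1/S]$ and such that $\phi_n$ and the discriminant of $\Phi$ are units there. Call an irreducible factor of $S$ *fixed* if it divides a nonzero polynomial in $\mathbb C[g,y,y_1]$. The factors of the denominator of $R$ are fixed. Let $0\neq S^*\in\mathbb C[g,y,y_1]$ be a common multiple of all fixed factors.

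A factor $S_j$ that is not fixed is coprime to the numerator of $\partial S_j$, for both derivations. Otherwise the generic point of the curve $S_j=0$ would be a solution of transcendence degree one over $K$, and $S_j$ would be fixed by (F4). By elimination, the ideal generated by $S_j$ and this numerator contains polynomials
$$
\prod_i(y-\eta_i)\quad\text{and}\quad\prod_l(y_1-\eta_l'),\qquad \eta_i,\eta'_l\in K. \tag{7}
$$

*Step 2: a family of algebroid solutions.* By implicit differentiation, equation (3) for $u$ says that $\Phi$ divides a certain polynomial over $K[y,y_1,1/S]$. This identity and those of Step 1 involve finitely many elements of $K$. Choosing branches, we realise them as holomorphic functions on a small bidisc $\mathbb B$. We arrange that $q$, $\partial_zg$, $\partial_wg$ and some coefficient of $SS^*$ have no zeros on $\mathbb B$, and that $g(\mathbb B)$ lies in a disc $D$ avoiding $0$ and $1$.

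Fix $p\in\mathbb B$. For $\xi\in\mathbb C^2$ with $(SS^*)(p;\xi)\ne0$, let $Y_\xi$ be the solution with initial data $\xi$ at $g(p)$. It is meromorphic on $D$ by (F3). The substitution $(y,y_1)\mapsto(Y_\xi(g),Y_\xi'(g))$ commutes with both derivations. It therefore turns $\Phi$ into an algebroid solution $\Phi_\xi$ on $\mathbb B$.

*Step 3: for almost every $\xi$, the coefficients of $\Phi_\xi$ have no poles.* By Lemma 2(a), a pole must lie along a characteristic, say $\Gamma=\{z=z_*\}$. The case $w=w_*$ is symmetric.

The function $g$ is not constant on $\Gamma$. So $Y_\xi(g)$ and $Y'_\xi(g)$ are finite at generic points of $\Gamma$. Also $S^*$, which has become a nonzero function of $g$ alone, does not vanish identically on $\Gamma$. Hence a factor $S_j$ that is not fixed vanishes on $\Gamma$, and so does its tangential derivative $\partial_wS_j$. By (7) there are $i,l$ such that
$$
Y_\xi(g)=\eta_i,\qquad Y_\xi'(g)=\eta_l'\qquad\text{on }\Gamma .
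$$
Evaluate these identities at $(z_*,w_*)$, with $w_*$ taken from a fixed countable dense set and such that the resulting initial data are regular for the equation. Then $\xi$ is determined by $i,l,w_*$ and $z_*$. It depends holomorphically on $z_*$, as one sees by continuing the solution to $g(p)$ along a path in $D$ that avoids its singular points. The exceptional $\xi$ thus lie on countably many holomorphic images of open subsets of $\mathbb C$. They form a null set in $\mathbb C^2$.

*Step 4: conclusion.* By Lemma 2(b), the rational functions $\xi\mapsto\phi_i(p;\xi)$ are bounded almost everywhere on $\mathbb C^2$, so they are constant. As $p$ was arbitrary, the $\phi_i$ do not depend on $y,y_1$. Hence $u\in K$. □

### 4.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* A chain for a given germ uses only finitely many functions, so it remains available at nearby points. The conclusions pass back to the original point by the identity theorem. We may therefore move the base point.

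After doing so, each step (O4) in which $Y$ is elementary, algebraic or of Riccati type can be replaced by steps (O1) and (O2). By (F4), all remaining steps (O4) are covered by Proposition 3.

In both parts of the theorem we have $0\neq q\in K_0$. Apply Propositions 2 and 3 with $K=\overline{K_j}$. They show that $u\in\overline{K_{j+1}}$ implies $u\in\overline{K_j}$, and for (O1) this is trivial. Hence $u\in\overline{K_0}$, and Proposition 1 completes the proof. □

*Proof of Theorem 2.* By elliptic regularity, $\rho$ is real analytic off a finite set. Suppose that it is explicit near some point.

For a Freud potential, $q=\frac{\alpha^2}{2}z^{\alpha-1}w^{\alpha-1}$. Theorem 1 and analytic continuation give $c\rho=\frac{\alpha^2}{2}|z|^{2\alpha-2}$, which is not integrable.

In the other case $q$ is a nonzero polynomial away from the point charges. By Theorem 1 and analytic continuation, $\rho$ is an algebraic function of $z,\bar z$. Write $z=re^{i\theta}$. For $\theta$ near a generic angle and $r$ large, $\rho$ has a convergent Puiseux expansion
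$$
\rho=r^\gamma H(r^{-1/m},\theta),\qquad H\text{ analytic},\quad H(0,\theta)\ne0 .
$$
In this sector $\Delta\log\rho=O(r^{-2})$, so (1) gives $c\rho=q+O(r^{-2})$. We may choose the sector so that the top homogeneous part of $q$ does not vanish on its closure, except at the origin. Then $\rho$ is bounded below by a positive constant for large $r$ in the sector. This contradicts integrability. □

### 4.3 Proof of Theorem 3

Regard functions of $s$ as functions of $zw$, so that (2) becomes (3). Put $k=\overline{k_j}$. It suffices to show that a solution $u\in\overline{k_{j+1}}$ lies in $k$.

*Transcendence degree at most one.* Put $\kappa=\overline{k(z)}$, which is stable under both derivations and contains $w=s/z$. Suppose that $a=zu'/u$ is not in $\kappa$. Then $t=u/u'$ is transcendental over $\kappa$, and the field $F=\overline{\kappa(t)}$ contains $\overline{k_{j+1}}$.

By (S1), both derivations are admissible on $F$. They have the same $e$, because $\partial_zt=wt'$ and $\partial_wt=zt'$. Also $v(q)=0$. Whether they are tangent or transversal, Lemma 1 gives $v(a)\geq0$. This contradicts $a=z/t$.

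Hence $a\in\kappa$, and so $u\in\kappa$. Since $z$ is transcendental over the functions of $s$, it follows that $u\in k$.

*Systems with the Painlevé property.* Let $k_{j+1}=k_j(Y)$ with $Y'=R(s,Y)$. Let $\Phi$ be the minimal polynomial of $u$ over $k(Y)$, with coefficients $\phi_i$. In the Zariski closure of $Y$ over $k$, choose a smooth affine open set $X$ on which $R$ and the $\phi_i$ are regular, and on which the constant term and discriminant of $\Phi$ are invertible.

Realise the finitely many elements of $k$ involved as holomorphic functions on a small disc $D$. Choose $D$ so that it avoids $0$ and the zeros of $q$, so that the Painlevé property applies to it, and so that the fibres $X_s$, $s\in D$, are smooth.

The ideal of $X$ is a differential ideal, so the flow of the system is tangent to the family $(X_s)_{s\in D}$. Each $\xi\in X_s$ is therefore the initial value of a solution that stays in this family near $s$ and is meromorphic on all of $D$. Substituting it into $\Phi$ gives an algebroid solution $\Phi_\xi$, as in Step 2 of Proposition 3.

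The coefficients of $\Phi_\xi$ depend only on $zw$. The curves $zw=\mathrm{const}\neq0$ are not characteristics, so by Lemma 2(a) these coefficients have no poles. By Lemma 2(b), each $\phi_i$ is bounded on $X_s$. A bounded regular function on a smooth complex affine variety is locally constant. The differential of $\phi_i$ along every fibre thus vanishes, so $\phi_i$ is algebraic over $k$. Hence $u\in k$. □
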